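\documentclass[11pt]{amsart}

\usepackage[letterpaper, hmargin=1.25in, vmargin=1in]{geometry}
\usepackage{amsmath, amssymb, booktabs, algorithm, algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title[A Provable Search for Hard-to-Round Cases]{A Provable Search for Hard-to-Round Cases of Trigonometric Functions with Large Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65G50, 65D20, 11Y16, 11P21}
\keywords{Floating-point arithmetic, correct rounding, Table Maker's Dilemma, range reduction, lattice reduction.}

\begin{abstract}
Efficient correct rounding of $\sin$, $\cos$ and $\tan$ depends on knowing the inputs whose images lie closest to a rounding boundary. For a binade of large arguments in precision $p$, the best classical bound known for this search is a heuristic $2^{0.676p}$, and $2^{p/2}$ has been reached only by a quantum algorithm. We give a deterministic classical algorithm with a proved running time. For fixed $\eps>0$ and $p/3\le k\le p$, it produces a list containing every input whose image is within $2^{-k-1}$ ulp of a boundary, in time $O(\nu\,2^{(3p-k)/4+\eps p})$. At the expected worst-case level $k=p$, this is $O(\nu\,2^{p/2+\eps p})$. The factor $\nu$ is controlled by the worst-case distance of range reduction. Its mean over all possible Payne--Hanek table entries is below $5$, and a recent theorem of Yu gives $\nu=2^{o(p)}$ for non-negative exponents of size $O(p)$. If the worst-case distance is at least $2^{-Mp}$ and $k\ge C(\eps,M)\,p$, a variant runs in time $O(2^{\eps p})$. The method also proves the previously heuristic bound $2^{p/2+\eps p}$ for an efficiently computable $C^4$ function $f$ on a fixed interval where $ff''\ne0$.
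\end{abstract}

\maketitle

\section{Introduction}

A correctly rounded implementation of a function $f$ has a fast path and an accurate path. To fix the precision of the accurate path, one must know how close $f(x)$ can come to a rounding boundary. This is the Table Maker's Dilemma. Consider the binade of precision-$p$ numbers with exponent $e$:
\begin{equation}\label{eq:binade}
x=m\cdot2^{e-p+1},\qquad 2^{p-1}\le m<2^p .
\end{equation}
If $2^E\le|f(x)|<2^{E+1}$, the floating-point numbers and midpoints around $f(x)$ are the multiples of $2^{E-p}$. We call $x$ \emph{$k$-hard} if:
\begin{equation}\label{eq:hard}
\bigl\|2^{p-E}f(x)\bigr\|\le2^{-k},
\end{equation}
where $\|\cdot\|$ is the distance to the nearest integer. The usual probabilistic model predicts about $2^{p-k}$ such inputs per binade, so the worst cases are expected near $k=p$. Testing all inputs takes about $2^p$ evaluations.

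For small exponents, $f$ is close to a polynomial on long runs of consecutive inputs. Lef\`evre's algorithm uses linear approximations and costs about $2^{2p/3}$ (see~\cite{LM}). Stehl\'e, Lef\`evre and Zimmermann~\cite{SLZ} brought in Coppersmith's lattice method~\cite{Cop}, and Stehl\'e~\cite{St} reached $2^{p/2+\eps p}$. These lattice bounds are heuristic. The algorithms compute two auxiliary polynomials, and the analysis assumes that they have no common factor. The recent method of Brisebarre and Hanrot~\cite{BH} makes the same kind of assumption.

For trigonometric functions with large exponents, consecutive inputs are scattered around the circle. Hanrot, Lef\`evre, Stehl\'e and Zimmermann~\cite{HLSZ} split the binade into arithmetic progressions along which the reduced argument moves slowly, and obtain a heuristic cost of $2^{0.676p}$. Lef\`evre, Ly and Zimmermann~\cite{LLZ} give a practical method for double precision. Morrison and Kourtis~\cite{MK} use quantum search to reach $\tilde O(2^{p/2})$, which they present as an asymptotic speedup over the known classical methods in large binades.

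Our starting point is the Payne--Hanek reduction~\cite{PH} and its recent analysis by Ly~\cite{Ly}. Modulo $\pi/2$, the binade~\eqref{eq:binade} is described by a single table entry, the fractional part:
\[
\alpha_e=\bigl\{2^{e-p+2}/\pi\bigr\}.
\]
Ly derives the required length of such an entry from the worst-case distance of range reduction. We show that this distance also controls the cost of finding hard cases. Define:
\begin{equation}\label{eq:wnu}
w_e=\min_{0<m<2^p}\|m\alpha_e\|,\qquad
\nu_e=\#\bigl\{m\in\Z:\ |m|<2^p,\ \|m\alpha_e\|\le2^{-p}\bigr\}.
\end{equation}
Then $\nu_e\le1+2^{2-p}/w_e$. For each fixed $\eps>0$, we give deterministic algorithms that produce a list containing all $k$-hard inputs, with the following costs:
\begin{itemize}
\item $O(\nu_e\,2^{(3p-k)/4+\eps p})$ for $\sin$, $\cos$ and $\tan$ in any binade with $e\ge0$, when $p/3\le k\le p$ (Theorem~\ref{thm:main});
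\item $O(2^{(3p-k)/4+\eps p})$ in the same range of $k$, for an efficiently computable $C^4$ function on a fixed interval where $ff''\neq0$ (Corollary~\ref{cor:small});
\item $O(2^{\eps p})$ for $\sin$, $\cos$ and $\tan$, when $w_e\ge2^{-Mp}$ and $k\ge C(\eps,M)\,p$ (Theorem~\ref{thm:long}).
\end{itemize}
Table~\ref{tab:cmp} compares the costs at $k=p$. For the third result, we know of no earlier method for large binades, heuristic or quantum, with an exponent below $1/2$.

\begin{table}[htbp]
\caption{Cost per Binade at $k=p$, up to Factors $2^{\eps p}$}\label{tab:cmp}
\begin{tabular}{lllll}
\toprule
Method & Arguments & Machine & Cost & Analysis\\
\midrule
Stehl\'e~\cite{St} & small & classical & $2^{p/2}$ & heuristic\\
Hanrot et al.~\cite{HLSZ} & large & classical & $2^{0.676p}$ & heuristic\\
Morrison--Kourtis~\cite{MK} & any & quantum & $2^{p/2}$ & proved\\
Corollary~\ref{cor:small} & small & classical & $2^{p/2}$ & proved\\
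Theorem~\ref{thm:main} & $e\ge0$ & classical & $\nu_e2^{p/2}$ & proved\\
\bottomrule
\end{tabular}
\end{table}

\begin{Rem}
The quantum algorithm has no factor $\nu_e$, and it does not need the worst case to reach a given level. Our list contains the worst case if that case is $k$-hard. Otherwise, checking the list shows that no input is $k$-hard. Either outcome supplies the precision bound that a library needs.
\end{Rem}

\subsection{Outline of the Algorithm and Intuition}

The search has three phases.
\begin{itemize}
\item \textbf{Phase 1: Keeping the quotient as an unknown.}
We write the reduced argument as $\xi=m\alpha_e-j$ and look for integer triples $(m,j,y)$, where $y$ is the nearby boundary. We subdivide the range of $\xi$ and leave the range of $m$ whole. For $k=p$, this gives about $2^{p/2}$ arcs.

\item \textbf{Phase 2: A tangent line and an osculating parabola.}
On each arc, the hard cases satisfy three inequalities: $m$ is bounded, and the point is close both to the tangent line and to an osculating parabola. The top-degree part of each inequality is a power of a linear form. These three forms define a parallelepiped that contains only $O(\nu_e)$ integer points when $k=p$.

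\item \textbf{Phase 3: Auxiliary polynomials with prescribed leading terms.}
From such inequalities we construct three integer polynomials that vanish at the solutions. Their top-degree parts are powers of three different coordinates, so they have finitely many common zeros. This replaces the coprimality assumption.
\end{itemize}

Several ingredients are classical. Passing from small real polynomials to small integer polynomials goes back to Fekete~\cite{Fek} and Fekete--Szeg\H{o}~\cite{FS}. Chinburg, Hemenway, Heninger and Scherr~\cite{CHHS} connected that theory with Coppersmith's method. Covering a curve by short arcs and treating each by a lattice or an auxiliary polynomial is the approach of Bombieri--Pila~\cite{BP} and Elkies~\cite{El}.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:worst} bounds $\nu_e$. Sections~\ref{sec:box} and~\ref{sec:curve} carry out Phases~3 and~2, and Section~\ref{sec:main} assembles the algorithm. Section~\ref{sec:long} treats larger values of $k$, and Section~\ref{sec:end} discusses limitations.

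\section{Notations and Conventions}\label{sec:not}

\begin{itemize}
\item $N\ge4$ is an integer. In floating-point applications, $N=2^p$.
\item For $\alpha\in[0,1)$, the numbers $w=w_N(\alpha)$ and $\nu=\nu_N(\alpha)$ are defined as in~\eqref{eq:wnu}, with $N$ and $\alpha$ in place of $2^p$ and $\alpha_e$.
\item $|z|_\infty$ is the maximum norm, and $|a|=a_1+\dots+a_n$ for a multi-index $a$.
\item $X\ll Y$ means $|X|=O(Y)$, and $X\asymp Y$ means $X\ll Y\ll X$. Implied constants depend only on the parameters declared fixed.
\item Time is counted in bit operations. The first $O(p)$ bits of $\alpha_e$ are part of the input.
\item An algorithm \emph{covers} a set if it outputs a list containing that set. The running time also bounds the length of the list, whose members can then be tested by direct evaluation.
\end{itemize}

\begin{Def}
A \emph{polynomial box} of degree $d$ in $\R^n$ is a set:
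\[
\Omega=\{z\in\R^n:\ |G_i(z)|\le1,\ 1\le i\le n\},
\]
where the $G_i$ are real polynomials, $\deg(G_i-L_i^d)<d$, and $L=(L_1,\dots,L_n)$ is a system of independent linear forms. Its \emph{linear box} is $K=\{z:|Lz|_\infty\le1\}$, and we write $\#K=\#(K\cap\Z^n)$. The box has \emph{size at most $b$} if $|\det L|\ge2^{-b}$ and all coefficients of $L_i$ and $G_i-L_i^d$ have absolute value at most $2^b$.
\end{Def}

We use two standard consequences of lattice reduction~\cite{LLL} in a fixed dimension. First, a basis $\omega_1,\dots,\omega_n$ of a rational lattice can be found in polynomial time such that, for all real $u_i$:
\begin{equation}\label{eq:lll}
\Bigl|\sum_i u_i\omega_i\Bigr|_\infty\ge c_n\max_i|u_i|\,|\omega_i|_\infty ,
\end{equation}
with a constant $c_n>0$. This follows from Cramer's rule and the bounded orthogonality defect of a reduced basis. Second, a shortest non-zero vector for the maximum norm can be found in polynomial time, by trying a bounded number of combinations of this basis.

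\section{Worst-Case Distance and Crowding of Reduced Arguments}\label{sec:worst}

\begin{Lem}\label{lem:nu}
The quantity $\nu=\nu_N(\alpha)$ has the following properties:
\begin{itemize}
\item[a.] For every interval $J$, at most $2\nu(1+N|J|)$ integer pairs $(m,j)$ satisfy $|m|<N$ and $m\alpha-j\in J$.
\item[b.] If $w>0$, then $\nu\le1+4/(Nw)$.
\item[c.] $\int_0^1\nu_N(\alpha)\,d\alpha<5$.
\end{itemize}
\end{Lem}

\begin{proof}
For (a), cut $J$ into at most $1+N|J|$ pieces of length at most $1/N$, and separate $m\ge0$ from $m<0$. Within each class, subtract one pair from all the pairs. The differences are distinct pairs with $|m|<N$ and $|m\alpha-j|\le1/N$. In such a pair $m$ determines $j$, so there are at most $\nu$ of them.

For (b), the numbers $m\alpha-j$ with $0\le m<N$ are at least $w$ apart. At most $1+2/(Nw)$ of them lie in $[-1/N,1/N]$, including $0$. Negative $m$ are counted by symmetry. For (c), each of the $2(N-1)$ non-zero values of $m$ contributes $2/N$, and $m=0$ contributes $1$.
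\end{proof}

\begin{Rem}
The bound in (b) can be evaluated from the continued fraction of $\alpha_e$ before the search begins. For binary64, the worst-case distance $w^*\approx2.98\cdot10^{-19}$ reported in~\cite{Ly} gives $\nu_e<1500$ for every $0\le e\le1023$.
\end{Rem}

For asymptotic bounds we quote two results on $\pi$. Mahler~\cite{Mah} proved that $|\pi-a/q|>q^{-42}$ for all integers $a$ and $q\ge2$. Yu's Ridout theorem for $\pi$~\cite[Theorem~1.1]{Yu}, applied to the prime $2$, states that for every $\eta>0$, all sufficiently large $q$, and all $a\ne0$:
\begin{equation}\label{eq:yu}
|\pi-a/q|>2^{v_2(a)+v_2(q)}\,q^{-2-\eta}.
\end{equation}
Here $v_2$ is the $2$-adic valuation, the fraction need not be reduced, and the threshold on $q$ is ineffective.

\begin{Prop}\label{prop:pi}
Let $e\ge0$. Then $w_e\gg2^{-42\max(p,e)}$, and $\nu_e\ll2^{\eta\max(p,e)}$ for every fixed $\eta>0$.
\end{Prop}

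\begin{proof}
Put $t=e-p+2$ and $t^\pm=\max(\pm t,0)$. For $0<m<N$, let $j$ be the integer nearest to $m2^t/\pi$. If $j=0$, then $\|m\alpha_e\|\ge2^t/\pi>1/N$. Otherwise, put $a=m2^{t^+}$ and $q=j2^{t^-}$. Then:
\[
q\le N2^{t^+}\ll2^{\max(p,e)},\qquad \|m\alpha_e\|=\frac j\pi\,\Bigl|\pi-\frac aq\Bigr|.
\]
For bounded $q$, the last quantity is $\gg1$. For larger $q$, Mahler's bound gives the first claim, and~\eqref{eq:yu} gives:
\[
\|m\alpha_e\|\gg j\,2^{|t|}q^{-2-\eta}=2^{t^+}q^{-1-\eta}\ge N^{-1}q^{-\eta}.
\]
The second claim follows from Lemma~\ref{lem:nu}(b).
\end{proof}

\section{Integer Points in Polynomial Boxes}\label{sec:box}

A polynomial box can be long, thin and curved, and its convex hull can contain a very large number of integer points. The next theorem shows that the cost of searching it depends essentially on the linear box alone.

\begin{Thm}\label{thm:box}
Fix $n,d\ge1$ and $0<\eps\le1$. Let $\Omega\subset\R^n$ be a polynomial box of degree $d$ and size at most $b$, with linear box $K$. Given the coefficients to $O(b)$ bits, a deterministic algorithm covers $\Omega\cap\Z^n$ in time $O(2^{\eps b}\,\#K)$ and working space $b^{O(1)}$. In particular, $\#(\Omega\cap\Z^n)\ll2^{\eps b}\,\#K$.
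\end{Thm}

\begin{proof}
We may assume that $b$ is an integer larger than any given constant.

\emph{Step 1: Rational coefficients.}
We have $|z|_\infty\le2^{O(b)}|Lz|_\infty$ for all $z$. On $\Omega$ we also have $|Lz|_\infty^d\le2^{O(b)}(1+|z|_\infty)^{d-1}$. Hence $|z|_\infty\le2^{O(b)}$ on $\Omega$.

Round the coefficients of $L_i$ and $G_i-L_i^d$ to $O(b)$ bits, so that the resulting $\tilde L_i$ and $\tilde G_i$ satisfy $|\tilde G_i|\le2$ on $\Omega$ and $|\tilde Lz|_\infty\ge\frac12|Lz|_\infty$ everywhere. The polynomials $2^{-d}\tilde G_i$ define a polynomial box that contains $\Omega$, and its linear box lies in $4K$. The set $4K$ is a union of $8^n$ translates of $\frac12K$. Taking differences shows that each translate contains at most $\#K$ integer points. We may therefore assume that all coefficients are rationals of $O(b)$ bits.

\emph{Step 2: Passing to a sublattice.}
Put $R=2^{\lceil\eps b/(2n)\rceil}$. Compute a basis $v_1,\dots,v_n$ of $\Z^n$ such that the vectors $\omega_i=Lv_i$ form a reduced basis of $L\Z^n$ and satisfy~\eqref{eq:lll}. Every integer combination $\sum u_iv_i$ with $|u_i|\le1/(n|\omega_i|_\infty)$ lies in $K$, so:
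\[
\#K\ge\prod_i\max\Bigl(1,\frac1{n|\omega_i|_\infty}\Bigr).
\]
Let $q_i=\lceil R/(c_n|\omega_i|_\infty)\rceil$. The vectors $q_iv_i$ span a sublattice of index:
\[
\prod_i q_i\ll R^n\,\#K\ll2^{\eps b/2}\,\#K .
\]
It suffices to treat each coset in polynomial time.

Choose the representative $z_0=\sum t_iv_i$ with $0\le t_i<q_i$, and substitute $z=z_0+\sum u_iq_iv_i$. This gives a polynomial box in the variables $u$, again with coefficients of $O(b)$ bits. We keep the names $\Omega$, $G_i$ and $L_i$ for it. By~\eqref{eq:lll}, we now have $|Lu|_\infty\ge R|u|_\infty$. Equivalently:
\begin{equation}\label{eq:inv}
u_j=\sum_i\lambda_{ji}L_i(u),\qquad \sum_i|\lambda_{ji}|\le1/R .
\end{equation}

\emph{Step 3: Small rational polynomials.}
For a multi-index $a$, put:
\[
F_a=\prod_iG_i^{\lfloor a_i/d\rfloor}\,L_i^{\,a_i\bmod d}.
\]
The top-degree part of $F_a$ is $L^a=\prod L_i^{a_i}$. At most $n(d-1)$ factors $L_i$ occur, and each is bounded by $2^{O(b)}$ on $\Omega$. Hence $|F_a|\le B:=2^{Cb}$ on $\Omega$, where the integer $C\ge1$ depends only on $n$ and $d$, and not on $a$.

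By~\eqref{eq:inv}, the monomial $u^a$ is a combination of the products $L^{a'}$ with $|a'|=|a|$, with coefficients whose absolute values sum to at most $R^{-|a|}$. Let $T_a$ be the same combination of the $F_{a'}$. Then:
\begin{equation}\label{eq:T}
\deg(T_a-u^a)<|a|,\qquad |T_a|\le BR^{-|a|}\quad\text{on }\Omega .
\end{equation}

\emph{Step 4: Small integer polynomials.}
Define the constants:
\[
D_0=\lceil4nC/\eps\rceil,\quad r_0=\#\{a:|a|<D_0\},\quad D=(r_0+1)D_0,\quad r=\#\{a:|a|<D\}.
\]
Then $R^{D_0}\ge B^2$ and $R^D\ge B^{2r_0+2}$. Fix $j$, and let $T^*$ be the polynomial $T_a$ with $u^a=u_j^D$. Consider the integer polynomials $P$ that equal $Au_j^D$ plus terms of total degree below $D$. They form a lattice of rank $r+1$. By~\eqref{eq:T}, each has a unique expansion:
\[
P=A\,T^*+\sum_{|a|<D}c_aT_a ,
\]
and the linear map from the coefficients of $P$ to $(A,(c_a))$ is triangular with unit diagonal. Impose the bounds:
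\[
|A|\le2^rB^{2r_0},\qquad |c_a|\le B^{-2}\ \ (|a|<D_0),\qquad |c_a|\le\tfrac12\ \ (D_0\le|a|<D).
\]
Their product is at least $1$, so Minkowski's theorem gives a non-zero solution $P_j$. The rank is constant, so a shortest-vector computation finds one in polynomial time.

The coefficient $A$ of $P_j$ is not zero. Otherwise, take $a$ of largest degree with $c_a\ne0$. Then $c_a$ is the coefficient of $u^a$ in $P_j$, which is an integer, contradicting $|c_a|\le\frac12$. Moreover, by~\eqref{eq:T}, on $\Omega$ we have:
\[
|P_j|\le2^rB^{2r_0+1}R^{-D}+r_0B^{-1}+(r-r_0)BR^{-D_0}\le\frac{2^r+r}{B}<1,
\]
since $b$ is large. Therefore $P_j$ vanishes on $\Omega\cap\Z^n$.

\emph{Step 5: Solving the system.}
Modulo $P_j$, the power $u_j^D$ can be replaced by terms of lower total degree. Repeating this reduces any polynomial, modulo $P_1,\dots,P_n$, to a combination of the $D^n$ monomials whose exponents are all below $D$. The reductions of $1,u_j,\dots,u_j^{D^n}$ are thus linearly dependent. A constant number of rational operations yields a non-zero polynomial in $u_j$ alone, of degree at most $D^n$, that vanishes on $\Omega\cap\Z^n$. Its integer roots are found in polynomial time. We do this for each $j$ and output the at most $D^{n^2}$ resulting points.
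\end{proof}

\begin{Cor}\label{cor:list}
Fix $\eps>0$, and let $J\subset[-2,2]$ be an interval of length at least $N^{-O(1)}$. The pairs $(m,j)$ with $|m|<N$ and $m\alpha-j\in J$ can be covered in time $O(N^\eps n_J)$, where:
\[
n_J=\#\{(m,j):|m|<N,\ |m\alpha-j|\le|J|/2\}\le2\nu(1+N|J|).
\]
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:box} with $n=2$ and $d=1$, and then Lemma~\ref{lem:nu}(a).
\end{proof}

\section{Covering a Curve by Polynomial Boxes}\label{sec:curve}

We now treat one curved piece of a graph. The scale $\gamma$ and the curvature $\kappa$ below make the result uniform near the zeros and poles of the trigonometric functions.

\begin{Thm}\label{thm:curve}
Fix $c\ge1$ and $\eps>0$. Let $\alpha\in[0,1)$, and suppose that:
\[
1\le\gamma\le N,\qquad \gamma^{-2}\le\kappa\le1,\qquad N^{-1}\le\delta\le N^{-1/3}.
\]
Let $I\subset[1,2]$ be a closed interval, and let $g\in C^4(I)$ satisfy:
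\begin{equation}\label{eq:g}
|g|,|g'|\le c,\qquad \kappa/c\le|g''|\le c\kappa,\qquad |g'''|,|g^{(4)}|\le c\kappa .
\end{equation}
Let $\mathcal S$ be the set of integers $m$ for which there are integers $j$ and $y$ with:
\begin{equation}\label{eq:sol}
|m|<N,\qquad \theta:=\gamma(m\alpha-j)\in I,\qquad |y-Ng(\theta)|\le\delta .
\end{equation}
Then $\#\mathcal S\ll\nu N^{3/4+\eps}\delta^{1/4}$. If the parameters and the values of $g,g',g'',g'''$ can be computed to $O(\log N)$ bits in time $(\log N)^{O(1)}$, then $\mathcal S$ can be covered deterministically in time $O(\nu N^{3/4+\eps}\delta^{1/4})$.
\end{Thm}

\begin{proof}
Put $h=N^{-3/4}\delta^{-1/4}$ and $\rho=(N\delta)^{1/2}\ge1$. The range of $\delta$ gives:
\begin{equation}\label{eq:par}
Nh^2=\frac1\rho,\qquad h^4\le\frac\delta N,\qquad \delta\rho\le1,\qquad \rho^2\le\frac1h,\qquad Nh\le\min\Bigl(N^{1/2},\frac1\delta,\frac1h\Bigr).
\end{equation}
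The claimed bound is $\nu N^\eps/h$.

If $\gamma>Nh$, then $m\alpha-j$ lies in an interval of length $1/\gamma<1/(Nh)$, and Corollary~\ref{cor:list} finishes the proof. Assume from now on that $\gamma\le Nh$. Then $\kappa\ge1/N$ and $\delta\gamma\le1$. Define:
\[
\Delta=\frac{\delta}{\kappa N},\qquad \sigma=\frac\kappa\rho+\delta,\qquad H=\frac{\rho}{\gamma\sqrt\kappa}.
\]
From~\eqref{eq:par} and $\gamma^{-2}\le\kappa\le1$ we obtain:
\begin{equation}\label{eq:par2}
h^4\le\Delta\le1,\qquad \sigma\le\frac2\rho,\qquad \frac{\sigma}{\kappa\gamma}\le1+\delta\gamma\le2,\qquad H\le\rho .
\end{equation}

\emph{Step 1: The box of an arc.}
Choose $O(1/h)$ centers $\theta_0\in I$, spaced by $h$, so that every point of $I$ is within $h$ of a center. Fix one, and put $g_i=g^{(i)}(\theta_0)/i!$ and $\mu=g_3/g_2$. By~\eqref{eq:g}, $\mu\ll1$. Introduce three affine functions of $(m,j,y)$:
\[
s=\gamma(m\alpha-j)-\theta_0,\qquad \ell=y-N(g_0+g_1s),\qquad \lambda=\frac{\ell}{Ng_2}.
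\]
At a solution of~\eqref{eq:sol} with $|s|\le h$, Taylor's formula gives:
\[
\ell=Ng_2(s^2+\mu s^3)+O(\delta+\kappa Nh^4).
\]
Hence $\ell\ll\sigma$ and $\lambda=s^2+\mu s^3+O(\Delta)$. It follows that:
\begin{align*}
\Bigl(s+\frac{\mu\lambda}2\Bigr)^2-\lambda
&=(s^2+\mu s^3-\lambda)+\mu s(\lambda-s^2)+\frac{\mu^2\lambda^2}4\\
&\ll\Delta+h(h^3+\Delta)+(h^2+\Delta)^2\ll\Delta .
\end{align*}
So, for a constant $C_0=C_0(c)$, these solutions lie in the polynomial box of degree $2$ defined by:
\begin{equation}\label{eq:arcbox}
G_1=\Bigl(\frac m{N-1}\Bigr)^2,\qquad G_2=\Bigl(\frac{\ell}{C_0\sigma}\Bigr)^2,\qquad G_3=\frac{(s+\mu\lambda/2)^2-\lambda}{C_0^2\,\Delta}.
\end{equation}
Write $\xi=m\alpha-j$ and $\ell^\circ=y-g'(\theta_0)\gamma N\xi$. The linear forms of this box are:
\[
L_1=\frac m{N-1},\qquad L_2=\frac{\ell^\circ}{C_0\sigma},\qquad L_3=\frac1{C_0\sqrt\Delta}\Bigl(\gamma\xi+\frac{\mu\ell^\circ}{2Ng_2}\Bigr).
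\]
The map $(m,j,y)\mapsto(m,\xi,\ell^\circ)$ has determinant $\pm1$. Hence the forms are independent, and the box has size $O(\log N)$. By~\eqref{eq:par2}, every point of its linear box $K(\theta_0)$ satisfies:
\begin{equation}\label{eq:K}
|m|<N,\qquad N|\xi|\ll\frac{N\sqrt\Delta}\gamma+\frac\sigma{\kappa\gamma}\le H+2,\qquad y-g'(\theta_0)\gamma N\xi\ll\sigma .
\end{equation}

\emph{Step 2: Summing over the arcs.}
For each pair $(m,j)$, we count the pairs $(\theta_0,y)$ that satisfy~\eqref{eq:K}. Put $t=N|\xi|$.

There are $\nu$ pairs $(m,j)$ with $t\le1$. Since $\sigma\le2$, each allows $O(1)$ values of $y$ per center. Together they contribute $O(\nu/h)$.

Now let $t>1$. The function $g''$ has constant sign. As $\theta_0$ varies, the numbers $g'(\theta_0)\gamma N\xi$ therefore lie in an interval of length at most $c\kappa\gamma t$ and are at least $\kappa\gamma th/c$ apart. There are $O(1+\kappa\gamma t)$ possible values of $y$, and $O(1+\sigma/(\kappa\gamma th))$ centers for each. By~\eqref{eq:par2}, the product is:
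\[
\ll1+\kappa\gamma t+\frac1{\rho h}+\frac1{th}.
\]
By Lemma~\ref{lem:nu}(a), each unit interval of values of $t$ contains $O(\nu)$ pairs $(m,j)$. Sum over $1<t\ll H+2$, using $H+2\le3\rho$ and $\kappa\gamma(H+2)^2\ll\rho^2+\gamma$. This gives:
\[
\sum_{\theta_0}\#K(\theta_0)\ll\nu\Bigl(\rho^2+\gamma+\frac{\log N}h\Bigr)\ll\frac{\nu\log N}h,
\]
where the last step uses~\eqref{eq:par} and $\gamma\le Nh$. Applying Theorem~\ref{thm:box} to each box~\eqref{eq:arcbox}, with a sufficiently small multiple of $\eps$, proves both claims.
\end{proof}

\section{The Complete Algorithm and Its Analysis}\label{sec:main}

Let $f\in\{\sin,\cos,\tan\}$, and let $x$ be as in~\eqref{eq:binade}. Since $2x/\pi\equiv m\alpha_e\pmod1$, the input differs from a multiple of $\pi/2$ by $\pi\xi/2$, where $\xi=m\alpha_e-j$ and $0<|\xi|\le\frac12$. Replacing $(m,j)$ by $(-m,-j)$ if necessary, we assume that $\xi>0$. Then $|f(x)|=\phi(\xi)$, where $\phi$ is one of:
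\begin{equation}\label{eq:phi}
\sin(\pi\xi/2),\qquad\cos(\pi\xi/2),\qquad\tan(\pi\xi/2),\qquad\cot(\pi\xi/2).
\end{equation}
Each $\phi$ equals $\xi^{a_\phi}$ times a function that is analytic and positive on $[0,\frac12]$, with $a_\phi=1,0,1,-1$ respectively. Algorithm~\ref{alg:main} searches all four functions, so it does not need the quadrant.

\begin{algorithm}[htbp]
\caption{Search for Hard-to-Round Cases in One Binade}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE integers $p$ and $k$ with $p/3\le k\le p$, and $O(p)$ bits of $\alpha_e$
\ENSURE a list containing the significands of all $k$-hard inputs
\STATE $N\leftarrow2^p$, \ $\delta\leftarrow2^{-k}$, \ $h\leftarrow N^{-3/4}\delta^{-1/4}$
\STATE Cover the pairs $(m,j)$ with $0\le\xi\le1/N$ \COMMENT{Corollary~\ref{cor:list}}
\FOR{each $\phi$ in~\eqref{eq:phi}, each $2\le i\le p$, and each integer $E$ with $|E+a_\phi i|\le2$}
\STATE $\gamma\leftarrow2^i$, \ $g(\theta)\leftarrow2^{-E}\phi(\theta/\gamma)$ on $I=[1,2]$
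\IF{$\gamma>Nh$}
\STATE Cover the pairs $(m,j)$ with $\gamma\xi\in I$ \COMMENT{Corollary~\ref{cor:list}}
\ELSE
\STATE For $\theta_0=1,1+h,\dots$ in $I$, cover the integer points of~\eqref{eq:arcbox} \COMMENT{Theorem~\ref{thm:box}}
\ENDIF
\ENDFOR
\STATE Output $|m|$ for every point found with $N/2\le|m|<N$
\end{algorithmic}
\end{algorithm}

\begin{Thm}[Correctness and Running Time]\label{thm:main}
Fix $\eps>0$. Let $p\ge2$, $e\ge0$ and $p/3\le k\le p$. Algorithm~\ref{alg:main} covers the $k$-hard inputs of $\sin$, $\cos$ and $\tan$ in the binade~\eqref{eq:binade}. It is deterministic, uses $p^{O(1)}$ working space, and runs in time:
\[
O\bigl(\nu_e\,2^{(3p-k)/4+\eps p}\bigr).
\]
The implied constants do not depend on $e$.
\end{Thm}

\begin{proof}
Inputs with $\xi\le1/N$ are covered in step~2, in time $O(\nu_eN^\eps)$. Any other input has $\theta=2^i\xi\in[1,2]$ for some $2\le i\le p$. Then $2^{a_\phi i}\phi(\xi)\in[\frac14,4]$, so the exponent $E$ of $f(x)$ satisfies $|E+a_\phi i|\le2$. For this triple $(\phi,i,E)$, condition~\eqref{eq:hard} says that $|y-Ng(\theta)|\le\delta$ for some integer $y$.

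It remains to check~\eqref{eq:g} with an absolute constant $c$. We have:
\[
g^{(n)}(\theta)=2^{-E}\gamma^{-n}\phi^{(n)}(\xi),\qquad 2^{-E}\asymp\gamma^{a_\phi},\qquad \xi\asymp1/\gamma .
\]
Thus $g,g'\ll1$ in every case. For the higher derivatives, on $0<\xi\le\frac12$:
\begin{itemize}
\item For $\sin$ and $\tan$, $|\phi''|\asymp\xi$ and $\phi''',\phi^{(4)}\ll1$. We take $\kappa=\gamma^{-2}$.
\item For $\cos$, $|\phi''|\asymp1$ and $\phi''',\phi^{(4)}\ll1$. We take $\kappa=\gamma^{-2}$.
\item For $\cot$, $|\phi''|\asymp\xi^{-3}$ and $\phi^{(n)}\ll\xi^{-n-1}$. We take $\kappa=1$.
\end{itemize}
Theorem~\ref{thm:curve} applies to each of the $O(p)$ triples, and the factor $p$ is absorbed by decreasing $\eps$. The boxes and their cosets are processed one at a time, and candidates are output as they are found. This gives the space bound.
\end{proof}

\begin{Cor}[Exponents Proportional to the Precision]\label{cor:linear}
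Fix $A\ge1$ and $\eps>0$. For $0\le e\le Ap$, the $p$-hard inputs of $\sin$, $\cos$ and $\tan$ in the binade~\eqref{eq:binade} can be covered deterministically in time $O(2^{p/2+\eps p})$. The implied constant is ineffective.
\end{Cor}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:pi}, taking $\eta=\eps/(2A)$.
\end{proof}

This range already includes binades in which consecutive inputs are exponentially many periods apart.

\begin{Cor}[Small Arguments]\label{cor:small}
Fix $\eps>0$, a closed interval $I\subset[1,2]$ with rational endpoints, and $f\in C^4(I)$ such that $ff''$ has no zero on $I$. Suppose that $f,f',f'',f'''$ are computable in polynomial time. For $p/3\le k\le p$, the $k$-hard inputs of $f$ in $I$ can be covered deterministically in time $O(2^{(3p-k)/4+\eps p})$.
\end{Cor}

\begin{proof}
Take $\alpha=1/N$, for which $\nu=5$, together with $\gamma=2$ and $\kappa=1$. For $j=0$ we have $\theta=x$. Apply Theorem~\ref{thm:curve} to $g=2^{-E}f$ for each of the finitely many possible $E$.
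\end{proof}

Any other fixed binade is reduced to $[1,2]$ by rescaling the argument.

\section{A Faster Search at Higher Thresholds}\label{sec:long}

A library can use a proved precision bound that is larger than the true worst case. For small arguments, raising $k$ is known heuristically to shorten the search~\cite{St, BH}. We prove that it does so in large binades, under a much weaker condition on range reduction than $\nu_e=2^{o(p)}$.

\begin{Thm}\label{thm:long}
Fix $\eps>0$ and $M\ge1$. There are a constant $C$ and a deterministic algorithm with the following property. If $e\ge0$, $w_e\ge2^{-Mp}$ and $k\ge Cp$, it covers the $k$-hard inputs of $\sin$, $\cos$ and $\tan$ in the binade~\eqref{eq:binade} in time $O(2^{\eps p})$.
\end{Thm}

By Mahler's bound in Proposition~\ref{prop:pi}, the hypothesis on $w_e$ holds for all $0\le e\le Ap$, with $M$ depending only on $A$.

\begin{proof}
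We may assume that $N=2^p$ is large. Fix $\phi$ from~\eqref{eq:phi}, and put $\tau=\eps/2$. Choose $d$ so that $r=d(d+1)/2$ satisfies $\tau r\ge(M+1)d$.

\emph{Step 1: A differential operator.}
The function $\phi$ is periodic and non-constant, hence transcendental. So the $r$ meromorphic functions $\xi^a\phi(\xi)^{a'}$ with $a+a'<d$ are linearly independent, and their Wronskian $W$ is not identically zero. Let $Z$ be the finite set consisting of $0$ and the zeros of $W$ in $(0,\frac12]$. Let $\beta(\xi)\le\xi$ be the distance from $\xi$ to $Z$.

These $r$ functions are annihilated by a unique operator:
\[
\mathcal L=\partial^r+q_1\partial^{r-1}+\dots+q_r .
\]
Its coefficients are meromorphic, and their poles in $[0,\frac12]$ lie in $Z$. All solutions are meromorphic, so each singular point is regular. By Fuchs's criterion~\cite[Chapter~4]{CL}, the poles of $q_i$ have order at most $i$. Hence $q_i\ll\beta^{-i}$ on $[0,\frac12]\setminus Z$.

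\emph{Step 2: Subdivision.}
Each non-zero point of $Z$ is a simple zero of $W$ or of one of its derivatives. It can therefore be computed in polynomial time by bisection, from an enclosure built into the algorithm.

Corollary~\ref{cor:list} covers the inputs with $\beta(\xi)\le\frac12N^{-M}$. Here $n_J=1$, because $w_e\ge N^{-M}$. Grouping the remaining points of $[0,\frac12]$ by the dyadic size of $\beta$, we cover them by $O(pN^\tau)$ intervals:
\begin{equation}\label{eq:int}
|\xi-\xi_0|\le\beta_0N^{-\tau},\qquad \xi_0\in(0,\tfrac12],\qquad \beta_0=\beta(\xi_0)\ge\tfrac14N^{-M}.
\end{equation}

\emph{Step 3: Two osculating curves.}
On one such interval, put $u=\xi/\xi_0$ and $v=\phi(\xi)/\phi(\xi_0)$. Since $W(\xi_0)\ne0$, there are unique real polynomials $S_1,S_2$ of degree below $d$ such that:
\[
R_1=u^d-S_1(u,v),\qquad R_2=v^d-S_2(u,v)
\]
vanish to order at least $r$ at $\xi_0$. All zeros and poles involved have finite order, and $\beta_0\gg N^{-M}$. Cramer's rule therefore bounds the coefficients of $S_1$ and $S_2$ by $N^{C_1}$ for a constant $C_1$. It also computes them to $O(p)$ bits in polynomial time.

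On~\eqref{eq:int}, the $i$-th derivatives of $u^d$ and $v^d$ are $O(\xi_0^{-i})$, hence $O(\beta_0^{-i})$, for $i\le r$. Since $\mathcal L$ annihilates $S_1(u,v)$ and $S_2(u,v)$, we obtain $\mathcal LR_1,\mathcal LR_2\ll\beta_0^{-r}$. In the variable $(\xi-\xi_0)/\beta_0$, each $R_i$ thus solves a monic linear equation of order $r$ with bounded coefficients, bounded right side and zero initial data. By Gronwall's inequality, its derivatives up to order $r$ in that variable are bounded. Taylor's formula then gives, on~\eqref{eq:int}:
\begin{equation}\label{eq:R}
R_1,R_2\ll N^{-\tau r}\le N^{-(M+1)d}.
\end{equation}

\emph{Step 4: The box.}
Only $O(1)$ output exponents $E$ occur on~\eqref{eq:int}. Fix one, and put $Y=2^{p-E}\phi(\xi_0)\asymp N$. Consider the linear forms:
\[
U=(m\alpha_e-j)/\xi_0,\qquad V=y/Y .
\]
At a $k$-hard input, $U=u$ and $V-v\ll2^{-k}$. Take $C=C_1+(M+1)d$. For $k\ge Cp$, the estimate~\eqref{eq:R} implies:
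\[
|U^d-S_1(U,V)|\le\zeta^d,\qquad |V^d-S_2(U,V)|\le\zeta^d,
\]
where $\zeta=C_2N^{-M-1}$ for a constant $C_2$. Together with $|m/(N-1)|^d\le1$, these inequalities define a polynomial box of degree $d$ and size $O(p)$. Its linear box is:
\[
|m|\le N-1,\qquad |m\alpha_e-j|\le\xi_0\zeta,\qquad |y|\le Y\zeta .
\]
For large $N$, we have $\xi_0\zeta<w_e$ and $Y\zeta<1$, so its only integer point is the origin. Theorem~\ref{thm:box} covers the integer points of each of the $O(pN^\tau)$ polynomial boxes in time $O(N^{\eps/4})$. The total is $O(N^\eps)$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have shown that hard-to-round cases of trigonometric functions can be searched for with exponent $1/2$ by a deterministic algorithm. The binade enters the cost only through the factor $\nu_e$, which is controlled by the worst case of range reduction.

\begin{enumerate}
\item \textbf{The Factor $\nu_e$}: For exponents much larger than $p$, we do not prove that $\nu_e=2^{o(p)}$. This would require information on the digits of $1/\pi$ that is not available. For any given format, Lemma~\ref{lem:nu}(b) bounds $\nu_e$ in advance.

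\item \textbf{Integer Points Near a Curve}: Let $g\in C^4[1,2]$ be fixed, with $g''$ nowhere zero. Theorem~\ref{thm:curve} with $\alpha=\delta=1/N$, $\gamma=\kappa=1$ and $j=-1$ gives:
\[
\#\{N\le n<2N:\ \|Ng(n/N)\|\le1/N\}\ll N^{1/2+\eps}.
\]
For points exactly on a dilated strictly convex curve, Swinnerton-Dyer~\cite{SD} proved the exponent $3/5+\eps$ with three derivatives, and Bombieri and Pila~\cite{BP} proved $1/2+\eps$ for $C^\infty$ curves.

\item \textbf{Sharpness}: For $g(\theta)=\theta^2$ and $N$ a square, every multiple $n$ of $\sqrt N$ is counted above. So the exponent $1/2$ in Theorem~\ref{thm:curve} cannot be lowered at $\delta=1/N$. This example gives no lower bound for the trigonometric functions themselves.

\item \textbf{Implementation}: Our results are asymptotic, and the algorithms have not been implemented. The lattice rank in Theorem~\ref{thm:box} grows quickly as $\eps$ decreases, and we make no claim about running times in binary64 or binary128.
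\end{enumerate}

\end{document}
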